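# Optimal Convergence Exponents of R-adaptive DeepONet for Periodic Linear Waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** R-adaptive DeepONet represents a solution as $v\circ T^{-1}$, where one DeepONet outputs $v$ and another outputs the coordinate transformation $T$. Zhu, Chen and Deng proved the rate $n^{-3/2}$ in the trunk basis size $n$ for two families of translated profiles. We determine how far this architecture can go when waves travel in several directions. The target is one periodic solution of Besov regularity $B^s_{2,\infty}$, the input is the time, and the error is mean-square. The solution trunk is arbitrary, the coordinate trunk is Lipschitz, and $T$ is a homeomorphism onto a period cell, which may translate. No bound is placed on its Jacobian. For the wave equation in dimension $d$, the optimal exponent over this class of solutions is $\max\{3,d+1\}\,s$, compared with $s$ for vanilla DeepONet. For a sum of $k\ge2$ waves with distinct integer velocities it is $(d+\sigma)s$, provided that $d\ge2$ or $k=2$, where $\sigma$ is the sum-difference exponent of the velocities. The upper bounds use the mesh to select one of about $n^d$ bases stored in a single trunk. The lower bounds hold for a dense set of data, obtained by random perturbation at all scales.

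## 1. Introduction

Waves and fronts are hard to approximate in a fixed linear space. For advection and wave problems with a jump, the best $n$-dimensional space has $L^2$ error of order $n^{-1/2}$ [4, 5]. For transported data with $s$ derivatives, the corresponding order is $n^{-s}$ [6]. DeepONet [2] reconstructs its output in the span of $n$ trunk functions and inherits this barrier [3].

Nonlinear reconstructions offer two main remedies; see [7] for a survey. The first moves each component separately, as in Shift-DeepONet [8] and low-rank neural representations [9]. The second applies one coordinate transformation to the whole solution. It includes registration methods [10], transported subspaces [11], and the R-adaptive DeepONet of Zhu, Chen and Deng [1]. The error bound $O(n^{-3/2})$ is proved in [1] for an advected box wave and for a family of Burgers shocks. In both examples, all outputs are translates of one profile.

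Less is known about the limits of the second remedy. Widths for it were defined in [10, 11]. Rim, Peherstorfer and Mandli [11, Example 3.9 and Appendix A] expected slow decay for the wave equation with a two-dimensional space of transformations, and left the proof open. General nonlinear widths do not answer this question. As Rim and Welper [12] explain, they typically vanish once the number of degrees of freedom reaches the number of parameters. The lower bounds of [12] therefore concern whole classes of PDEs.

In this paper we find the optimal exponent for a single trajectory of a linear wave. Let the coordinate trunk have $r$ functions and the solution trunk $n$ functions, with $d+1\le r\le n$. For periodic data of smoothness $s$, the optimal error is, up to a factor $n^{o(1)}$,

$$
(r^d\,n^{\sigma})^{-s}. \tag{1.1}
$$

Here $\sigma=1$ for the wave equation in dimension $d\ge2$. For $k\ge2$ waves with distinct integer velocities, $\sigma$ is a sum-difference exponent in the sense of Katz and Tao [14]. In that case we assume $d\ge2$ or $k=2$, and we let the period cell translate. The one-dimensional wave equation has $\sigma=2$. For the wave equation, our upper and lower bounds differ only by the factor $\log^{2s}n$.

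The factor $r^d$ in (1.1) does not come from following the waves. A moving mesh can enlarge any one of about $r^d$ blocks of the computational domain, and so it emulates a library of linear spaces in the sense of Temlyakov [13]. The lower bound shows that this device, combined with rigid shifts, is essentially the best possible. To our knowledge, it is the first sharp lower bound on a one-parameter family that allows both trunk spaces to be chosen freely and leaves the Jacobian unrestricted.

The lower bound counts sign patterns of polynomials, following Warren [16] and Maiorov [17]. A direct count fails, because the trunks are chosen after the solution is known and can store any amount of information. We therefore count only their restrictions to a small sample. A similar passage to submatrices appears in the work of Goldreich and Tal on Toeplitz rigidity [18].

Section 2 fixes the setting, and Section 3 describes the construction. Section 4 contains the two main theorems and examples, and Section 5 discusses their scope. Two proofs are deferred to the appendices.

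## 2. Operator Learning and R-adaptive DeepONet

### 2.1. Problem setting

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $\Omega=[0,1]^d$ and $\mathrm e(y)=\exp(2\pi\mathrm i y)$. Fix continuous real functions $\omega_1,\dots,\omega_k$ on $\mathbb R^d$ that are positively homogeneous of degree one. For complex-valued data $f=(f_1,\dots,f_k)$ on $\mathbb T^d$, put

$$
u=\sum_{i=1}^k u_i,\qquad u_i(t,x)=\operatorname{Re}\sum_{\kappa\in\mathbb Z^d}\hat f_i(\kappa)\,\mathrm e\big(\kappa\cdot x-t\,\omega_i(\kappa)\big). \tag{2.1}
$$

The operator to be learned is $t\mapsto u(t,\cdot)$, with $t$ uniform on $[0,1]$. For $s>0$, we measure smoothness by

$$
\|f\|_s=\max_i\ \sup_{R\ge0}\ (1+R)^s\Big(\sum_{|\kappa|\ge R}|\hat f_i(\kappa)|^2\Big)^{1/2}.
$$

This is a norm on $B^s_{2,\infty}$. For a box wave it is finite exactly when $s\le1/2$.

We study two cases.

**(D) Dispersive waves.** Here $d\ge2$, and there is a closed axis-parallel cube $B\subset\mathbb R^d\setminus\{0\}$ near which $\omega_1$ is $C^2$ and $\partial_1^2\omega_1\neq0$. The choice $k=1$, $\omega_1(\kappa)=|\kappa|$, $B=[1,2]^d$ gives the solutions of $\partial_t^2u=\Delta u$ with mean-zero initial velocity.

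**(T) Transported waves.** Here $k\ge2$ and $\omega_i(\kappa)=c_i\cdot\kappa$, with distinct $c_i\in\mathbb Z^d$. Thus $u_i(t,x)=\operatorname{Re}f_i(x-c_it)$. We put $B=[1,2]^d$. The choice $d=1$, $c_{1,2}=\pm1$ gives the one-dimensional wave equation.

We write $X\lesssim Y$ for $X\le CY$, where $C$ may depend on $d,k,s,B$ and the $\omega_i$. We write $X\simeq Y$ if also $Y\lesssim X$.

### 2.2. R-adaptive systems

An *R-adaptive system of size* $(r,n)$ is a pair

$$
T_t(\xi)=\sum_{j=1}^r\alpha_j(t)\,\tau_j(\xi),\qquad v_t(\xi)=\sum_{j=1}^n\beta_j(t)\,\psi_j(\xi),\qquad \xi\in\Omega .
$$

The functions $\tau_j:\Omega\to\mathbb R$ are Lipschitz. The functions $\psi_j:\Omega\to\mathbb R$, $\alpha_j:[0,1]\to\mathbb R^d$ and $\beta_j:[0,1]\to\mathbb R$ are Borel. Each $T_t$ must be a homeomorphism from $\Omega$ onto a period cell $x_t+\Omega$, with $x_t\in[0,1]^d$. The error is

$$
\mathcal E=\Big(\int_0^1\big\|u(t,\cdot)-v_t\circ T_t^{-1}\big\|_{L^2(x_t+\Omega)}^2\,dt\Big)^{1/2}.
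$$

Let $E_{r,n}(f)$ be its infimum over all systems of size $(r,n)$. The system may depend on $f$.

The setting of [1] corresponds to $r=n$ and $x_t=0$, with trunk and branch networks of any size. Our lower bounds therefore apply to it. Once the cell may translate, the translates of a single profile are represented exactly with size $(d+1,1)$. This covers both theoretical examples of [1].

**Remark 2.1.** Some restriction on the range of $T_t$ is necessary. Suppose $T_t(\Omega)$ only had to contain a period cell. One function $\psi_1$ could then store arbitrarily many snapshots in small cubes, and an affine map could enlarge any of them. The infimum would be zero already for size $(d+1,1)$.

### 2.3. The sum-difference exponent

In case (T), define $\pi_0(x,t)=t$ and $\pi_i(x,t)=x-c_it$ for $1\le i\le k$. Let $\sigma$ be the least number such that

$$
|\pi_0G|\le\max_{1\le i\le k}|\pi_iG|^{\sigma}\qquad\text{for every finite nonempty }G\subset\mathbb Z^d\times\mathbb Z. \tag{2.2}
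$$

For $d=1$ these are the exponents of [14]. For patterns in higher dimensions, see [19].

Sets contained in $\{0\}\times\mathbb Z$ show that $\sigma\ge1$. Since $\pi_1$ and $\pi_2$ together determine $t$, we have $\sigma\le2$. For $k=2$, consider

$$
\big\{(c_1pa+c_2b,\ pa+b):\ a,b\in\{0,\dots,p-1\}\big\}. \tag{2.3}
$$

This set has $p^2$ times and two projections of size $p$, so $\sigma=2$.

In case (D) we put $\sigma=1$.

## 3. Proposed Construction: Selecting a Basis with the Mesh

### 3.1. A library of bases in one trunk

The following lemma does not use the equation satisfied by $u$.

**Lemma 3.1.** *For each $b\in\{0,\dots,L-1\}^d$, let $g_{b,1},\dots,g_{b,n}\in C(\mathbb T^d)$. Suppose $[0,1]$ is divided into finitely many intervals, on each of which $b(t)$ and $x_t\in[0,1]^d$ are constant and the $\beta_j(t)$ are polynomials. If*

$$
\Big\|u(t,\cdot+x_t)-\sum_{j=1}^n\beta_j(t)\,g_{b(t),j}\Big\|_{L^2(\Omega)}\le\varepsilon\qquad\text{for almost all }t,
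$$

*then $E_{dL+1,\,n}(f)\le\varepsilon$. The approximating systems use the cells $x_t+\Omega$.*

*Proof.* On the block $(b+[0,1)^d)/L$, set $\psi_j(\xi)=g_{b,j}(L\xi-b)$. Set $\psi_j=0$ on the remaining boundary points. For $0\le a<L$, define the ramp

$$
\chi_a(y)=\operatorname{ReLU}(Ly-a)-\operatorname{ReLU}(Ly-a-1).
$$

The coordinate trunk consists of the constant $1$ and the $dL$ functions $\chi_a(\xi_l)$. Its span contains $\xi_l=L^{-1}\sum_a\chi_a(\xi_l)$. For $0<\eta<1$, let the $l$-th component of $T_t$ be

$$
(x_t)_l+(1-\eta)\,\chi_{b_l(t)}(\xi_l)+\eta\,\xi_l .
$$

This function is strictly increasing in $\xi_l$, with total increase one. Hence $T_t$ is admissible.

On the selected block, $T_t$ sends $(b+y)/L$ to $x_t+(1-\eta)y+\eta(b+y)/L$. So for every $y\in(0,1)^d$,

$$
v_t\circ T_t^{-1}(x_t+y)\to\sum_j\beta_j(t)\,g_{b(t),j}(y)\qquad\text{as }\eta\to0.
$$

The functions $v_t$ are uniformly bounded, and dominated convergence completes the proof. ∎

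The same infimum is obtained with ReLU networks. Fix $\eta$, and interpolate $\alpha(t)$ linearly on short intervals around its jumps. Convex combinations of the maps above remain admissible. Then approximate $\psi_j$ and $\beta_j$ in $L^2$ by uniformly bounded continuous piecewise linear functions. The Jacobians are at most $L^d$, so the error changes arbitrarily little. All the resulting functions are ReLU networks [21].

### 3.2. Choice of the shifts

In case (T), $u$ is also $1$-periodic in time, and the maps $\pi_i$ are well defined on $\mathbb T^d\times\mathbb T$. We want many times at which each wave, viewed from a suitably shifted cell, occupies only a few positions.

Call a finite set $G\subset\mathbb T^d\times\mathbb T$ an *$M$-net* if $\pi_0G$ meets every interval $[a/M,(a+1)/M)$, $0\le a<M$.

**Lemma 3.2.** *In case (T), let $0<\epsilon<1$. For every integer $p\ge1$, there is an $M$-net $G$ with $\max_{i\ge1}|\pi_iG|\le p$ and $M\gtrsim_\epsilon p^{\sigma-\epsilon}$. If $k=2$, one can take $M=p^2$.*

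The proof, in Appendix A, adapts the random dilation and covering argument of Green and Ruzsa [15].

## 4. Theoretical Analysis

### 4.1. Upper bounds of the approximation error

**Theorem 4.1.** *Let $\|f\|_s<\infty$ and $d+1\le r\le n$.*

*(a) For any $\omega_1,\dots,\omega_k$ as in Section 2.1,*

$$
E_{r,n}(f)\lesssim\|f\|_s\,(r^dn)^{-s}.
$$

*This holds even with the fixed cell $x_t=0$.*

*(b) In case (T), for every $0<\epsilon<1$,*

$$
E_{r,n}(f)\lesssim_\epsilon\|f\|_s\,(r^dn^{\sigma-\epsilon})^{-s}.
$$

*If $k=2$, one can take $\epsilon=0$.*

*Proof.* Assume $\|f\|_s=1$. Put $q=\lfloor s\rfloor+1$ and $L=\lfloor(r-1)/d\rfloor\simeq r$. We may assume $n\ge kq$, since otherwise $v_t=0$ suffices.

Let $u^m=\sum_iu_i^m$ be the truncation of (2.1) to $|\kappa|<m$. The definition of the norm and summation over dyadic shells give

$$
\|u(t)-u^m(t)\|_{L^2}\lesssim m^{-s},\qquad\|\partial_t^qu^m(t)\|_{L^2}\lesssim m^{q-s}.
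$$

By Taylor's formula, for $|t-t'|\le2/m$,

$$
\Big\|u(t)-\sum_{j<q}\frac{(t-t')^j}{j!}\,\partial_t^ju^m(t')\Big\|_{L^2}\lesssim m^{-s}. \tag{4.1}
$$

Label the blocks of Lemma 3.1 by integers $0\le b<L^d$. In both parts we take $m=ML^d$.

(a) Let $M=\lfloor n/q\rfloor$. In block $b$, store the functions $\partial_t^ju^m(a/M+b/m)$ for $0\le a<M$ and $0\le j<q$. Every $t\in[0,1]$ is within $1/m$ of a time $a/M+b/m$. Now (4.1) and Lemma 3.1 give the claim, with $x_t=0$.

(b) Take the $M$-net $G$ of Lemma 3.2 with $p=\lfloor n/(kq)\rfloor$. In block $b$, store the at most $n$ functions

$$
\partial_t^ju_i^m(2b/m,\ \cdot+y),\qquad 1\le i\le k,\quad 0\le j<q,\quad y\in\pi_iG .
$$

For each $t$ there is $(x,t_0)\in G$ with $t-t_0\in[0,2/M)$ modulo $1$. Hence, modulo $1$, $t$ is within $2/m$ of $t'=t_0+2b/m$ for some $0\le b<L^d$. These choices can be made piecewise constant in $t$. Moreover,

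$$
\partial_t^ju_i^m(t',\ \cdot+x)=\partial_t^ju_i^m\big(2b/m,\ \cdot+\pi_i(x,t_0)\big).
$$

So the Taylor polynomial in (4.1), shifted by $x_t=x$, lies in the span stored in block $b$. Lemma 3.1 again gives the claim. ∎

### 4.2. Lower bounds of the approximation error

**Theorem 4.2.** *Assume (D) or (T). Put $\bar\sigma=\sigma$ if $d\ge2$, and $\bar\sigma=2$ if $d=1$. For every $f^0$ with $\|f^0\|_s<\infty$ and every $\delta>0$, there are data $f$ with $\|f-f^0\|_s\le\delta$ and constants $c>0$, $n_0$ such that*

$$
E_{r,n}(f)\ \ge\ c\,\big(r^d\,n^{\bar\sigma}\log^2n\big)^{-s}\qquad\text{for all }n\ge n_0\text{ and }r\le n .
$$

The proof has two ingredients. The first says that a coordinate trunk of size $r$ can magnify by at most about $r^d$, relative to a suitable reference measure.

**Lemma 4.3.** *For every system of size $(r,n)$, there is a probability measure $d\nu=\varrho\,d\xi$ on $\Omega$ such that $J(t,\xi)=|\det DT_t(\xi)|/\varrho(\xi)$ satisfies, almost everywhere,*

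$$
0\le J\le Z:=2r^d,\qquad\int_0^1J(t,\xi)\,dt\le2. \tag{4.2}
$$

*Moreover, for every $t$ and every periodic Borel function $F\ge0$,*

$$
\int_\Omega F(T_t(\xi))\,J(t,\xi)\,d\nu(\xi)=\int_{\mathbb T^d}F\,dx. \tag{4.3}
$$

*Proof.* By the Cauchy–Binet formula, each $\det DT_t$ is a linear combination of the $d\times d$ minors of $(\nabla\tau_1,\dots,\nabla\tau_r)$. These Jacobians therefore span a subspace of $L^1(\Omega)$ of dimension $\ell\le r^d$.

By Auerbach's lemma, this subspace has a basis $w_1,\dots,w_\ell$ of unit vectors whose coordinate functionals have norm one. The area formula gives $\|\det DT_t\|_{L^1}=1$. Hence $|\det DT_t|\le\sum_j|w_j|$ almost everywhere. Take

$$
\varrho=\frac1{2\ell}\sum_{j=1}^\ell|w_j|+\frac12\int_0^1|\det DT_t|\,dt,
$$

and set $J=0$ where $\varrho=0$. This gives (4.2), and (4.3) is the area formula. ∎

Fix one such $\nu$ for each system. Put $z(t,\xi)=(t,T_t(\xi))$ and $dP=J\,dt\,d\nu$. By (4.3), $P$ is a probability measure under which $z$ is uniform on $[0,1]\times\mathbb T^d$. The area formula also gives

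$$
\mathcal E=\|v_t(\xi)-u(z(t,\xi))\|_{L^2(P)}. \tag{4.4}
$$

We now define the data. For each sufficiently large power of two $m$, let $\Gamma_m=mB\cap\mathbb Z^d$, so that $|\Gamma_m|\simeq m^d$. For $\lambda>0$, put

$$
f_i=f_i^0+\lambda\sum_m m^{-s}g_{i,m},\qquad g_{i,m}(x)=|\Gamma_m|^{-1/2}\sum_{\kappa\in\Gamma_m}(\gamma_{i,m,\kappa}+\mathrm i\gamma'_{i,m,\kappa})\,\mathrm e(\kappa\cdot x), \tag{4.5}
$$

where all the $\gamma,\gamma'$ are independent standard normal variables.

The variable $\|g_{i,m}\|_{L^2}^2$ has mean $2$ and variance $4/|\Gamma_m|$. By Chebyshev's inequality and the Borel–Cantelli lemma, these norms are almost surely bounded in $m$. Hence, almost surely, $\|f-f^0\|_s$ is a finite multiple of $\lambda$.

Let $\phi_{i,m}$ be the $i$-th wave in (2.1) with datum $g_{i,m}$. It is a centered Gaussian field with covariance $K_{i,m}(z-z')$, where

$$
K_{i,m}(t,x)=|\Gamma_m|^{-1}\operatorname{Re}\sum_{\kappa\in\Gamma_m}\mathrm e\big(\kappa\cdot x-t\,\omega_i(\kappa)\big).
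$$

This kernel has Lipschitz constant $O(m)$. Directly and by Parseval's identity,

$$
|K_{i,m}|\le K_{i,m}(0)=1,\qquad\int_{\mathbb T^d}K_{i,m}(t,x)^2\,dx\le|\Gamma_m|^{-1}. \tag{4.6}
$$

The next quantity measures how often the mesh point $\xi$ sees the part of wave $i$ that it sees at time $t$:

$$
\Theta_i(t,\xi)=\int_0^1J(t',\xi)\,K_{i,m}\big(z(t,\xi)-z(t',\xi)\big)^2\,dt' .
$$

The second ingredient says that frequency $m$ cannot be resolved if this quantity is often small.

**Proposition 4.4.** *There is a constant $C_0\ge1$ such that, for each $\lambda>0$, almost surely the following holds for all sufficiently large powers of two $m$. Let $r\le n$, $Z=2r^d$ and $D=\lceil C_0n\log m\rceil$, and suppose that $ZD^2\le m^d$. If a system of size $(r,n)$ satisfies*

$$
P(\Theta_i\le1/D)\ge\frac1{2k}\qquad\text{for some }i, \tag{4.7}
$$

*then its error for the data (4.5) is at least $\lambda m^{-s}/(8\sqrt k)$.*

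The proposition holds simultaneously for all systems, including those chosen after the data. Its proof is in Appendix B.

*Proof of Theorem 4.2.* We show that every system satisfies (4.7) when $m$ is large enough, and then choose $m$.

**Step 1: case (D).** We use van der Corput's estimate [22, Theorem 2.2]. If a real $C^2$ function $F$ satisfies $|F''|\simeq\mu$ on an interval $I$, then

$$
\Big|\sum_{j\in I\cap\mathbb Z}\mathrm e(F(j))\Big|\lesssim|I|\,\mu^{1/2}+\mu^{-1/2}.
$$

By homogeneity, $|\partial_1^2\omega_1|\simeq1/m$ on $mB$. Apply the estimate to the sum over $\kappa_1$, with $|I|\simeq m$ and $\mu=|t|/m$. For $0<|t|\le1$ and all $x$, we obtain

$$
K_{1,m}(t,x)^2\lesssim\min\{1,(m|t|)^{-1}\}.
$$

By (4.2), $\Theta_1\lesssim Z\,m^{-1}\log m$. So there is a constant $C$ such that (4.7) holds whenever

$$
m\ge C\,ZD\log m. \tag{4.8}
$$

**Step 2: case (T).** Here $K_{i,m}(t,x)=K_m^0(x-c_it)$, where $K_m^0=K_{i,m}(0,\cdot)$. Summing geometric series gives

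$$
|K_m^0(y)|\lesssim\prod_{l=1}^d\big(1+m\operatorname{dist}(y_l,\mathbb Z)\big)^{-1}.
$$

Divide $\mathbb T^d$ into cubes $Q_j$ of side $1/m$, indexed by $j\in(\mathbb Z/m\mathbb Z)^d$. Let $w(j)$ be the supremum of $(K_m^0)^2$ over $Q_j-Q_0$. Then $\sum_jw(j)\lesssim1$.

Fix $\xi$ and $i$, and put

$$
Y(j)=\int_0^1J(t,\xi)\,\mathbf 1\big[T_t(\xi)-c_it\in Q_j\big]\,dt .
$$

By (4.2), $\sum_jY(j)\le2$. If $T_t(\xi)-c_it\in Q_j$, then $\Theta_i(t,\xi)\le(w*Y)(j)$. Since $\sum_j(w*Y)(j)\lesssim1$, the condition $\Theta_i(t,\xi)>1/D$ confines $T_t(\xi)-c_it$ to $O(D)$ cubes.

Call $t$ *bad* for $\xi$ if $\Theta_i(t,\xi)>1/D$ for every $i$. Let

$$
G=\big\{(\lfloor mT_t(\xi)\rfloor,\lfloor mt\rfloor):\ t\text{ is bad for }\xi\big\}\subset\mathbb Z^d\times\mathbb Z .
$$

The points $T_t(\xi)-c_it$ lie in a fixed bounded subset of $\mathbb R^d$, so each $Q_j$ has $O(1)$ relevant lifts. Also, $\lfloor mT_t(\xi)\rfloor-c_i\lfloor mt\rfloor$ differs from $m(T_t(\xi)-c_it)$ by $O(1)$. Hence $|\pi_iG|\lesssim D$ for all $i\ge1$.

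By (2.2), the bad times have Lebesgue measure $O(D^\sigma/m)$. Since $J\le Z$, the bad pairs $(t,\xi)$ have $P$-measure $O(ZD^\sigma/m)$. For a suitable constant $C$, this is at most $1/2$ whenever

$$
m\ge C\,ZD^\sigma. \tag{4.9}
$$

Then (4.7) follows by the pigeonhole principle.

**Step 3: choice of $m$.** Fix a realization for which the perturbation has finite norm and Proposition 4.4 holds for all rational $\lambda>0$. Choose a rational $\lambda$ so small that $\|f-f^0\|_s\le\delta$.

Let $m$ be the least power of two with $m\ge C_*r^dn^{\bar\sigma}\log^2n$, where $C_*\ge1$ is a constant. Since $r\le n$, we have $\log m\le(d+3)\log n$ for all $n\ge n_0(C_*)$. For these $n$ we have $D\lesssim n\log n$, and therefore

$$
ZD\log m+ZD^{\bar\sigma}\lesssim m/C_*,
$$

with implied constants independent of $C_*$. Taking $C_*$ large gives (4.8) and (4.9).

It also gives $ZD^2\le m^d$. For $d=1$, this holds because $\bar\sigma=2$. For $d\ge2$, it follows from $ZD^2\le(ZD)^2\le m^2$. Proposition 4.4 now applies to every system of size $(r,n)$ once $n$ is large, and the theorem follows. ∎

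Since $u$ is continuous in $t$ with values in $L^2$, near-best coefficients for the worst-case error can be chosen piecewise constant in $t$. Theorem 4.2 therefore also bounds the corresponding worst-case width from below.

### 4.3. Optimal exponents for concrete examples

Define the *optimal exponent* as the supremum of all $\gamma$ such that $E_{n,n}(f)=O(n^{-\gamma})$ for every $f$ with $\|f\|_s<\infty$. The two theorems give the following result.

**Corollary 4.5.** *In case (D), and in case (T) with $d\ge2$ or $k=2$, the optimal exponent is $(d+\sigma)s$.*

#### 4.3.1. Wave Equation

The optimal exponent is $3s$ for $d=1$ and $(d+1)s$ for $d\ge2$. In the latter case it is attained with a fixed cell.

At $s=1/2$, the smoothness of a box wave, the exponent is $3/2$ in both one and two dimensions. The rate obtained in [1] for two special families thus holds for all solutions (2.1) of this smoothness in these dimensions. Over that class, its exponent cannot be improved.

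For $d=1$ and $r=2$, the optimal error is $n^{-2s}$ up to a logarithmic factor. This confirms, in our periodic setting, the slow decay expected in [11]. The exponent is nevertheless twice that of a linear space.

#### 4.3.2. Free Streaming with Finitely Many Velocities

In case (T), $u$ is the total density of the system $\partial_tu_i+c_i\cdot\nabla u_i=0$. It has exactly the form of a Shift-DeepONet with the $k$ trunk functions $\operatorname{Re}f_i$. In contrast, a single moving mesh converges only algebraically for the data of Theorem 4.2. We give three instances.

* **Two velocities.** The optimal exponent is $(d+2)s$ in every dimension.

* **Three non-collinear velocities in the plane.** The vectors $(c_i,1)$ form a basis of $\mathbb R^3$ and span the kernels of the $\pi_i$. The Loomis–Whitney inequality gives $|G|^2\le\prod_{i=1}^3|\pi_iG|$. The sets $\{\sum_ia_ip^{i-1}(c_i,1):0\le a_i<p\}$ have $p^3$ times and projections of size $p^2$. So $\sigma=3/2$, and the optimal exponent is $7s/2$.

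* **Velocities $-c,0,c$ with $c=(1,0,\dots,0)$ and $d\ge2$.** Only the first coordinate matters in (2.2). The substitution $a=x_1+t$, $b=x_1-t$ identifies $\sigma$ with the Katz–Tao exponent for bounding $a-b$ in terms of $a$, $b$ and $a+b$. It satisfies $\log12/\log4\le\sigma\le11/6$ [20, 14]. Finding the optimal exponent is equivalent to determining this constant.

## 5. Conclusion and Discussion

We have determined the optimal convergence exponent of R-adaptive reconstruction along one periodic trajectory, for dispersive waves and for transported waves with $d\ge2$ or $k=2$. Magnification contributes the factor $r^d$ in (1.1), and shifts replace $n$ by $n^\sigma$. No other admissible coordinate transformation improves the exponent.

As in the rate theorems of [1], the cost here is the number of trunk functions. Our construction stores about $r^dn$ functions in the solution trunk and uses nearly degenerate meshes. We make no claim about network size, training, or the meshes produced by equidistribution. The hard data carry random oscillations at every scale, so piecewise smooth data may admit faster rates.

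Three cases remain open.

1. For $d=1$ and $k\ge3$, we only place the optimal exponent between $(1+\sigma)s$ and $3s$. The obstacle is the condition $ZD^2\le m^d$.
2. In case (T) with a fixed cell, Theorem 4.2 still applies, but we have attained only the exponent $(d+1)s$.
3. We have not treated $r>n$.

## Appendix A. Proof of Lemma 3.2

For $k=2$, divide the set (2.3) by $p^2$ and reduce modulo $1$.

In general, the definition of $\sigma$ provides a finite set $G_0\subset\mathbb Z^{d+1}$ with

$$
|\pi_0G_0|>p_0^{\sigma-\epsilon/2},\qquad p_0=\max_{i\ge1}|\pi_iG_0| .
$$

Necessarily $p_0\ge2$. Choose an integer $\Lambda$ larger than the diameter of $\pi_0G_0$, and put

$$
G_j=G_0+\Lambda G_0+\dots+\Lambda^{j-1}G_0 .
$$

Then $|\pi_iG_j|\le p_0^j$ for $i\ge1$. The elements of $\pi_0G_0$ are distinct modulo $\Lambda$, so $M:=|\pi_0G_j|=|\pi_0G_0|^j$.

Let $\theta$ be uniform on $[0,1]$. For distinct integers $t,t'$, the number $\theta(t-t')$ is uniform modulo $1$. So the expected number of ordered pairs $t,t'\in\pi_0G_j$ with $\operatorname{dist}(\theta(t-t'),\mathbb Z)<1/M$ is at most $3M$, including the diagonal. Fix $\theta$ with at most $3M$ such pairs. By the Cauchy–Schwarz inequality, the times of $\theta G_j \bmod 1$ meet at least $M/3$ of the intervals $[a/M,(a+1)/M)$.

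Take $\lceil3\log M\rceil$ translates of $\theta G_j\bmod1$ by vectors $(0,a/M)$, with independent uniform $a\in\{0,\dots,M-1\}$. The probability that some interval is missed is at most $M(2/3)^{3\log M}<1$. Hence some such union $G$ is an $M$-net, and

$$
|\pi_iG|\le\lceil3\log M\rceil\,p_0^j\qquad(i\ge1).
$$

Choose the largest $j\ge1$ for which the right side is at most $p$. Then $p_0^j\gtrsim_\epsilon p/\log p$, and so $M\gtrsim_\epsilon p^{\sigma-\epsilon}$. If there is no such $j$, then $p$ is bounded and a single point suffices. ∎

## Appendix B. Proof of Proposition 4.4

We use two general facts.

*Sign patterns* [16, 23]. Any $S$ real polynomials of degree at most $\Delta\ge1$ in $W$ variables realize at most $(22\Delta S)^W$ sign vectors in $\{-1,0,1\}^S$.

*Gaussian lower tail* (compare [24]). Let $Y$ be a centered Gaussian vector with covariance $\Sigma$. For every fixed vector $y$ and every $X>0$,

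$$
\Pr\Big(|Y-y|^2<\operatorname{tr}\Sigma-2\sqrt X\,\|\Sigma\|_F\Big)\le\exp(-X). \tag{B.1}
$$

To see this, let $\mu_j$ be the eigenvalues of $\Sigma$. For $\zeta>0$, direct integration gives

$$
\mathbb E\exp(-\zeta|Y-y|^2)\le\prod_j(1+2\zeta\mu_j)^{-1/2}\le\exp\big(-\zeta\operatorname{tr}\Sigma+\zeta^2\|\Sigma\|_F^2\big).
$$

Apply Markov's inequality with $\zeta=\sqrt X/\|\Sigma\|_F$. The case $\Sigma=0$ is trivial.

Put $N=ZD$, so that $N\le DN\le m^d$. The constants $C_1,C_2$ below do not depend on $C_0$, which is chosen last. The proof has four steps.

**Step 1: discretization.** Fix an integer $A\ge2s+d+2$, and put $h=m^{-A}$ and $H=h^{-d-1}$. Divide $[0,1)\times\mathbb T^d$ into half-open grid cubes of side $h$. A bar denotes averaging over these cubes.

Truncation of $u$ at frequency $m^2$ causes an error $O(\|f\|_sm^{-2s})$. The truncation has space-time gradient of $L^2$ norm $O(\|f\|_sm^2)$. The Poincaré and Cauchy–Schwarz inequalities therefore give, for large $m$,

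$$
\|u-\bar u\|_{L^2}\lesssim\|f\|_s\,m^{-2s},\qquad\|\bar u\|_{L^\infty}\le h^{-(d+1)/2}\|u\|_{L^2}\le H. \tag{B.2}
$$

Fix $i$, and let $\bar K(z,z')$ be the covariance of $\bar\phi_{i,m}$. It is bounded by one in absolute value and differs from $K_{i,m}(z-z')$ by $O(mh)$. Hence, for large $m$,

$$
\bar K(z,z)\ge\tfrac12,\qquad\bar K(z,z')^2\le K_{i,m}(z-z')^2+m^{-d}. \tag{B.3}
$$

For a real number $y$, obtain $[y]$ by clipping $y$ to $[-H,H]$ and rounding down to a multiple of $h$. Apply this to vectors componentwise.

**Step 2: counting tables.** Take any system of size $(r,n)$ and any times $t_1,\dots,t_N\in[0,1)$. Take any points $\xi_1,\dots,\xi_N$ at which $0<\varrho<\infty$ and all $\tau_j$ are differentiable. Write

$$
z_{ab}=z(t_a,\xi_b),\qquad v_{ab}=v_{t_a}(\xi_b),\qquad J_{ab}=J(t_a,\xi_b).
$$

The array $\big([z_{ab}],[v_{ab}],[J_{ab}]\big)_{a,b\le N}$ is called a *table*. It determines the grid cube containing each $z_{ab}$. The set of all tables does not depend on the data.

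Regard the following as real variables:

$$
t_a,\quad\alpha_j(t_a),\quad\beta_j(t_a),\quad\tau_j(\xi_b),\quad\varrho(\xi_b)^{-1/d}\,\nabla\tau_j(\xi_b),\quad\psi_j(\xi_b).
$$

There are at most $(2d+4)nN$ of them. In these variables, $v_{ab}$ and the components of $z_{ab}$ are polynomials of degree at most two. Each $J_{ab}$ is the absolute value of a polynomial of degree $2d$.

A table is determined by comparing these polynomials with the multiples of $h$ in $[-H,H]$. This takes at most $(d+3)N^2(2H/h+1)\le m^{O(1)}$ sign conditions. By the sign-pattern bound, the number of tables is at most

$$
\exp(C_1nN\log m),
$$

where we may take $C_1\ge2d+1$.

**Step 3: no table fits the data.** For each table, define

$$
\theta_{ab}=\frac1N\sum_{a'}[J_{a'b}]\,\bar K(z_{ab},z_{a'b})^2,\qquad p_{ab}=\frac{[J_{ab}]}{N^2}\,\mathbf 1\big[\theta_{ab}\le6/D\big],
$$

$$
\mathcal Q=\sum_{a,b,a',b'}p_{ab}\,p_{a'b'}\,\bar K(z_{ab},z_{a'b'})^2 .
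$$

These quantities depend only on the table and on $i$.

Write $u=u^*+\lambda m^{-s}\phi_{i,m}$, where $u^*$ is independent of $\phi_{i,m}$. Condition on $u^*$, and apply (B.1) with

$$
Y_{ab}=\sqrt{p_{ab}}\,\bar\phi_{i,m}(z_{ab}),\qquad y_{ab}=\sqrt{p_{ab}}\,\frac{[v_{ab}]-\overline{u^*}(z_{ab})}{\lambda m^{-s}},\qquad X=2C_1nN\log m .
$$

Here $\|\Sigma\|_F^2=\mathcal Q$, and $\operatorname{tr}\Sigma\ge\frac12\sum p_{ab}$ by (B.3). So, outside an event of probability $\exp(-X)$,

$$
\frac{m^{2s}}{\lambda^2}\sum_{a,b}p_{ab}\,\big|[v_{ab}]-\bar u(z_{ab})\big|^2\ \ge\ \frac12\sum_{a,b}p_{ab}-2\sqrt{X\mathcal Q}. \tag{B.4}
$$

A union bound over tables leaves a failure probability of at most $m^{-2d-1}$. There are at most $km^{2d}$ admissible triples $(i,r,n)$. By the Borel–Cantelli lemma, almost surely (B.4) holds for all large $m$, all admissible triples and all tables. Fix such a realization of the data.

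**Step 4: sampling a given system.** Suppose a system satisfies (4.7) for the index $i$. Draw $t_1,\dots,t_N$ uniformly and $\xi_1,\dots,\xi_N$ from $\nu$, all independently. From now on, $\mathbb E$ refers to this sample. We estimate the three terms in (B.4).

*The left side.* We have $p_{ab}\le N^{-2}J_{ab}$. By (B.2), $|[v]-\bar u|\le|v-\bar u|+h$. Since $z$ is uniform under $P$, (4.4) gives

$$
\Big(\mathbb E\sum_{a,b}p_{ab}\,\big|[v_{ab}]-\bar u(z_{ab})\big|^2\Big)^{1/2}\le\mathcal E+\|u-\bar u\|_{L^2}+h=\mathcal E+o(m^{-s}). \tag{B.5}
$$

The term $o(m^{-s})$ does not depend on the system.

*The total weight.* In $\theta_{11}$, separate the term $a'=1$. Then (4.2) and (B.3) give

$$
\mathbb E(\theta_{11}\mid t_1,\xi_1)\le\frac ZN+\Theta_i(t_1,\xi_1)+2m^{-d}.
$$

Here $Z/N=1/D$ and $2m^{-d}\le1/D$. If $\Theta_i(t_1,\xi_1)\le1/D$, Markov's inequality shows that $\theta_{11}\le6/D$ with conditional probability at least $1/2$. Also $J-h\le[J]\le J$, because $J\le Z\le H$. Thus (4.7) gives, for large $m$,

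$$
1\ \ge\ \mathbb E\sum_{a,b}p_{ab}\ \ge\ \frac12\Big(\frac1{2k}-h\Big)\ \ge\ \frac1{8k}. \tag{B.6}
$$

*The correlation term.* The terms of $\mathcal Q$ with $b'=b$ sum to at most

$$
\sum_{a,b}p_{ab}\,\frac{\theta_{ab}}N\le\frac6{DN}\sum_{a,b}p_{ab}.
$$

For $b'\ne b$, integrate first over $\xi_{b'}$. By (4.3), (4.6) and (B.3), whether or not $a=a'$,

$$
\mathbb E\big(J_{ab}\,J_{a'b'}\,\bar K(z_{ab},z_{a'b'})^2\big)\le|\Gamma_m|^{-1}+m^{-d}\lesssim\frac1{DN}.
$$

Together with $p_{ab}\le N^{-2}J_{ab}$ and (B.6), these bounds give $\mathbb E\mathcal Q\le C_2/(DN)$ for a constant $C_2\ge1$. Therefore

$$
X\,\mathbb E\mathcal Q\le\frac{2C_1C_2\,n\log m}{D}\le\frac{2C_1C_2}{C_0}.
$$

Choose $C_0=2C_1C_2(64k)^2$. By Jensen's inequality, $2\,\mathbb E\sqrt{X\mathcal Q}\le1/(32k)$.

Taking expectations in (B.4) and using (B.5) and (B.6), we obtain

$$
\frac{m^{2s}}{\lambda^2}\big(\mathcal E+o(m^{-s})\big)^2\ge\frac1{16k}-\frac1{32k}=\frac1{32k}.
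$$

Hence $\mathcal E\ge\lambda m^{-s}/(8\sqrt k)$ for all sufficiently large $m$. ∎
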